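# Acknowledgements Suffice for Near-Optimal Delay in FIFO Overlay Networks with Resource Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much delay does an overlay lose because it can neither observe nor control its underlay? We answer this for fixed-path FIFO underlays of arbitrary topology, with bounded i.i.d. arrivals and capacities, under a resource pooling condition. For constant-rate links, the condition holds in every network for almost every traffic direction. We give a token policy in which each source sees only its own arrivals and acknowledgements. At load $1-\epsilon$, with $\epsilon$ small and three common parameters chosen suitably, its mean queue length is within an additive $O(\log(1/\epsilon))$ of that of any controller that schedules every link and knows the future. The constants depend on the network. We also exhibit a network where every causal overlay policy, even a centralized and fully informed one, loses $\Omega(\log(1/\epsilon))$.

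## 1 Introduction

An overlay adds routing decisions at the edge of a legacy network. Its sources choose when to send packets and which tunnels to use. The links underneath serve packets first-in first-out (FIFO) and report nothing. For delay-sensitive traffic, the basic question is how much is lost relative to replacing the legacy network altogether.

Singh and Modiano [1] study overlay routing under an average delay requirement, and decompose the problem across flows by means of link prices. Their decomposition assumes that each link reserves a fixed share for each flow. Their controller reads underlay queue lengths and learns over a state space exponential in the number of links. For sources that know only their packets in flight, they propose a heuristic. We treat this last information pattern, on shared FIFO links.

### 1.1 Previous Works

Overlay backpressure was introduced in [2], and non-overlapping tunnels were treated in [3]. Rai, Singh and Modiano [4] showed that overlay backpressure is not throughput optimal. Their replacement needs underlay queue lengths, and its versions based on estimates were evaluated by simulation. The policies of [5] handle more general underlays, but observe the underlay's actions or queues.

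Delay optimality in heavy traffic is known for fully controlled networks under complete resource pooling [6], [7]. It is attained for linear costs by threshold policies in parallel server systems [8] and by discrete review policies [9], and for quadratic costs by maximum pressure policies [10]. The closest bound to ours is Meyn's logarithmic optimality gap for a generalized MaxWeight policy built from the workload model [11]. These policies observe and schedule the internal queues.

Fixed windows over FIFO links are known to produce proportionally fair rates [12], [13]. Our analysis uses Bramson's entropy function for FIFO fluid models [14]; see also [15].

### 1.2 Contributions

We design the Token-based Overlay Controller (TOC). Its sources share a clock and three parameters, and exchange no messages. For fixed-path FIFO underlays we prove the following.

1. Near a pooled point of the capacity region, on every sufficiently regular input, the queue length under TOC exceeds that of every policy by at most a constant times the window size, at all times (Theorem 1). This includes the cost of learning.
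2. For bounded i.i.d. inputs at $1-\epsilon$ times a pooled boundary point, the gap in expectation is $O(\log(1/\epsilon))$ (Theorem 2). The optimum itself is of order $1/\epsilon$ when the pooled variance is bounded away from zero.
3. The logarithm cannot be improved in general, even by a centralized overlay that sees every queue (Theorem 3).

The first two results require the parameters to be large enough for the given network. To our knowledge, they are the first heavy-traffic optimality results for general topologies that use neither internal scheduling nor internal observations.

Section 2 describes the model. Section 3 develops the policy, and Section 4 proves the lower bound. Section 5 discusses complexity and scope. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 System Model

The underlay has a finite set $E$ of links. Each flow $f=1,\dots,F$ has a finite nonempty set $\mathcal T_f$ of *tunnels*, and $\mathcal T$ is their disjoint union. A tunnel $\tau$ is a nonempty sequence of links $\ell(\tau,1),\dots,\ell(\tau,|\tau|)$. Tunnels may overlap in any way.

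The system is empty at time $0$. Slot $t=1,2,\dots$ has three steps, and "time $t$" refers to its end.

1. Link $\ell$ transmits its $C_\ell(t)$ oldest packets, or all of them if it has fewer. These then join their next link, or are delivered and acknowledged. Simultaneous arrivals at a link are ordered arbitrarily.
2. Source $f$ receives $A_f(t)$ new packets.
3. Each source places some of its waiting packets into its tunnels.

The inputs $A_f(t),C_\ell(t)$ lie in $\{0,\dots,R\}$. The vector $C(t)$ lies in a fixed set $\mathcal C$, and link $\ell$ has nominal capacity $c_\ell>0$. No packets are dropped.

*Information available to the overlay.* A source knows its own tunnels by name only. It observes its own arrivals and acknowledgements.

### 2.2 Objective: Match the Fully Controllable Network

Fix weights $h_f\in(0,1]$. Let $N_f(t)$ count the undelivered packets of flow $f$, including those at the source, and put $N(t)=\sum_fh_fN_f(t)$. With equal weights, the time average of $N$ is proportional to mean delay by Little's law.

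A *full-control policy* $\pi$ may hold and reorder packets at every link, and may know the whole input in advance. It need only respect the capacities and deliver each packet along a tunnel of its flow. We compare the overlay with the cost $N^\pi(t)$ of any such policy.

*Notation.* For $x\in\mathbb R^{\mathcal T}$, let $x(f)=\sum_{\tau\in\mathcal T_f}x_\tau$, and let $x(\ell)$ be the load that $x$ puts on link $\ell$. For $p\in\mathbb R^E$, let $p(\tau)=\sum_ip_{\ell(\tau,i)}$. Repeated links count with multiplicity. A tunnel inherits the quantities of its flow, so that $h_\tau=h_f$ for $\tau\in\mathcal T_f$. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line.

## 3 Optimal Policy Design

We first derive a lower bound from link prices. We then build the controller from the bottom up. The prices appear only in the analysis.

### 3.1 Link Prices and Resource Pooling

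The capacity region $\Lambda$ consists of the vectors $(x(f))_f$ with $x\ge0$ and $x(\ell)\le c_\ell$ for all $\ell$. Fix $\lambda^\star\in\Lambda$ with positive entries. Its *splits* and *prices* are

$$
\begin{aligned}
X&=\{x\ge0:\ x(f)=\lambda_f^\star,\ x(\ell)\le c_\ell\ \text{ for all } f,\ell\},\\
\mathcal P&=\{(p,v):\ p\ge0,\ p(\tau)\ge v_\tau\text{ for all }\tau,\ p\cdot c=v\cdot\lambda^\star\}.
\end{aligned}
$$

By linear programming duality, $\mathcal P=\{0\}$ exactly when $\lambda^\star$ is interior to $\Lambda$. Every member of $\mathcal P$ has $v_f=\min_{\tau\in\mathcal T_f}p(\tau)$.

**Definition 1.** The point $\lambda^\star$ is *pooled* if for any two nonzero $(p,v),(p',v')\in\mathcal P$ there is $s>0$ with $v'=sv$ and $p'\cdot C=s\,p\cdot C$ for all $C\in\mathcal C$.

Interior points are pooled trivially. On the boundary, pooling is the typical case.

**Lemma 1.** (a) If $C(t)=c$ for all $t$, every positive point in the relative interior of a facet of $\Lambda$ is pooled.

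(b) For any $\mathcal C$, topology and positive traffic direction $\bar\lambda$, the boundary point in that direction is pooled whenever $c$ lies outside a certain finite union of hyperplanes.

*Proof.* (a) The vector $v$ is an outer normal of $\Lambda$ at $\lambda^\star$, so it is unique up to scale. Also $p\cdot c=v\cdot\lambda^\star$.

(b) After scaling, the nonzero link prices minimize $p\cdot c$ over the polyhedron $\{p\ge0:\sum_f\bar\lambda_f\min_{\tau\in\mathcal T_f}p(\tau)\ge1\}$, which does not depend on $c$. The minimizer is unique unless $c$ is orthogonal to the difference of two vertices. ∎

The usual complete resource pooling condition asks for unique link prices. Definition 1 is weaker. For example, it allows equal constant-rate links in series.

Assume from now on that $\lambda^\star$ is pooled. By strict complementarity in linear programming, there are $x^\circ\in X$ and $(p,v)\in\mathcal P$ such that

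$$
\mathcal T^\star:=\{\tau:x^\circ_\tau>0\}=\{\tau:p(\tau)=v_\tau\},\qquad
E^\star:=\{\ell:p_\ell>0\}=\{\ell:x^\circ(\ell)=c_\ell\}.
$$

Every split vanishes outside $\mathcal T^\star$ and saturates $E^\star$. The link prices of every member of $\mathcal P$ vanish outside $E^\star$. If $v\neq0$, scale $(p,v)$ so that $\max_fv_f/h_f=1$.

Define a single pooled queue by $Z(0)=0$ and

$$Z(t)=\big(Z(t-1)-p\cdot C(t)\big)^++v\cdot A(t).$$

Its net input is $Y(s,t)=\sum_{s<r\le t}(v\cdot A(r)-p\cdot C(r))$, and $Z(t)\ge Z(s)+Y(s,t)$. The following is the classical workload bound [6].

**Lemma 2.** Every full-control policy has $N^\pi(t)\ge Z(t)$, for every input and every $t$.

*Proof.* Give a packet of flow $f$ the value $(v_f-\text{price of the links it has crossed})^+$. This is at most $h_f$, and is zero on delivery. In slot $t$, transmissions lower the total value by at most $p\cdot C(t)$, and arrivals then add $v\cdot A(t)$. By induction the total is at least $Z(t)$. ∎

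Let $b_f(t)$ be the number of packets waiting at source $f$, and put

$$U=\sum_fv_fb_f,\qquad G=\sum_f(h_f-v_f)b_f .$$

To approach the bound, the overlay should keep $G$ small, use only $\mathcal T^\star$, and keep $E^\star$ busy whenever $U$ is large. No source knows $v$, $\mathcal T^\star$ or $E^\star$.

### 3.2 Packet-level Design

Fix an integer scale $D$. Each tunnel has an integer window $w_\tau\in[0,4RD]$ and a credit counter, initially zero. Each source keeps one FIFO *pool* of tokens, each labelled by a tunnel. A token travels with a packet and disappears when that packet is acknowledged. Let $O_\tau$ count the $\tau$-tokens in the pool or in flight.

**Token rule.** In step 3 of each slot, the source does the following.

- For each of its tunnels, it adds $(w_\tau-O_\tau)^+/D$ to the credit. It converts the integer part of the credit into new $\tau$-tokens, which join the pool.
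- It matches waiting packets with the oldest tokens until either runs out. Each packet enters the tunnel named by its token.

At most $\lceil(w_\tau-O_\tau)^+/D\rceil$ $\tau$-tokens are issued in a slot, so $O_\tau\le4RD$ always.

Call links and pools *stations*. A nonempty pool releases one token per arriving packet, so we give pool $f$ the nominal capacity $c_f=\lambda_f^\star$. A $\tau$-token has *class* $(\tau,0)$ in the pool and class $(\tau,i)$ at the $i$th link. Let $Q_k$ count the tokens of class $k$.

**Definition 2.** The input is *$\delta$-regular* on an interval if, on every subinterval of $m\le D$ slots, each sum $\sum A_f$ is within $\delta D$ of $m\lambda_f^\star$ and each sum $\sum C_\ell$ is within $\delta D$ of $mc_\ell$.

Put

$$
\begin{aligned}
X_\alpha&=\{x\in X:\ x_\tau\ge\alpha\text{ on }\mathcal T^\star\},\\
P&=\{q\in\mathbb R_+^E:\ q=0\text{ outside }E^\star,\ q(\tau)=v_\tau\text{ on }\mathcal T^\star\}.
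\end{aligned}
$$

The set $P$ contains $p$. It is compact because $q\cdot c=v\cdot\lambda^\star$ on $P$.

**Definition 3.** A state is *$\eta$-balanced* for $x\in X_\alpha$ if there are $q\in P$ and $s\in[0,1]$ such that, for all $\tau$ and $i\ge1$,

$$\big|Q_{(\tau,i)}/D-x_\tau\,s\,q_{\ell(\tau,i)}\big|\le\eta,\qquad \big|Q_{(\tau,0)}/D-x_\tau(h_\tau-sv_\tau)\big|\le\eta .$$

In a balanced state, the link delays are nearly proportional to prices. For small $\eta$, every flow with $v_f<h_f$ then has a nonempty pool, and hence no waiting packets. Thus

$$\text{a balanced state has } G=0,\text{ and has } s\ge1-K\eta \text{ if some } b_f>0. \tag{1}$$

The next lemma, proved in Appendix B, shows that the token rule drives the network to such states.

**Lemma 3.** Given $\alpha,\eta>0$, there are an integer $S$ and $\delta>0$ with the following property. Let $D\ge1/\delta$ and $x\in X_\alpha$. Suppose that in slots $t,\dots,t+SD$ the input is $\delta$-regular, and the token rule runs with fixed windows satisfying $|w_\tau/D-(1+h_\tau)x_\tau|\le\delta$. Then either the state at time $t+SD$ is $\eta$-balanced for $x$, or $G(t+SD)\le G(t)-D$.

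If link prices are unique, (1) shows that all links of $E^\star$ have long queues whenever a packet waits at a source. In general some of these links can idle, but only by a bounded total amount. The proof is in Appendix C.

**Lemma 4.** Given $\alpha>0$, let $\eta$ be sufficiently small, $D\ge R|E|/\eta$ and $x\in X_\alpha$. Suppose that at all times in $[t',t'']$ the state is $\eta$-balanced for $x$, all tokens belong to $\mathcal T^\star$, and some $b_f$ is positive. Then the total unused capacity of $E^\star$ in slots $t'+1,\dots,t''$ is at most $D$.

### 3.3 Adaptively Tuning the Windows

The windows in Lemma 3 require an approximate split. The sources find one by repeatedly setting each window in proportion to its measured rate. This resembles the window rule of BBR [16], and we analyze it as a multiplicative iteration in the style of [17].

**Calibration.** Fix an integer $n\ge2$. Each source sets aside the packets now waiting, and starts with $u^0_\tau=1$. Round $i=0,\dots,n-1$ runs the token rule on the newly arrived packets for $n^3D$ slots, with

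$$w_\tau=\lceil(1+h_\tau)Du_\tau^i\rceil,\qquad u_\tau^{i+1}=\frac{\text{number of $\tau$-tokens issued in round }i}{n^3D}.$$

Let $\hat x=\frac1n\sum_{i=1}^nu^i$. The *final window* of $\tau$ is $\lceil(1+h_\tau)D\hat x_\tau\rceil$ if $\hat x_\tau\ge n^{-1/2}$, and zero otherwise.

By induction $u^i_\tau\le R+4R/n^3\le2R$, so all windows are at most $4RD$. The next lemma is proved in Appendix D.

**Lemma 5.** There are $\alpha,K>0$ such that for every sufficiently large $n$ there is $\delta>0$ with the following property. Let $D\ge1/\delta$, and let the input be $\delta$-regular during calibration. Then, whatever the starting state, the final windows vanish outside $\mathcal T^\star$, and $|w_\tau/D-(1+h_\tau)x_\tau|\le K/n$ for some $x\in X_\alpha$ and all $\tau$.

### 3.4 Putting It All Together

> **Algorithm 1: Token-based Overlay Controller, with parameters $n,D,T$.**
> Divide time into frames of $T$ slots. In each frame, every source:
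> 1. calibrates during the first $n^4D$ slots;
> 2. restores the packets it set aside;
> 3. runs the token rule with the final windows until the frame ends.

**Lemma 6.** For every sufficiently large $n$ there are $\delta,\kappa,K>0$ with the following property. Let $D\ge K$, and let the input be $\delta$-regular on the frame that follows time $t_0$. Then at every time $t$ of that frame,

$$N(t)\le\max\Big\{\max_{t_0\le s\le t}Y(s,t),\ U(t_0)+Y(t_0,t)\Big\}+K\big(D+G(t_0)\big). \tag{2}$$

If $KD\le T<\infty$, then also

$$G(t_0+T)\le\big(G(t_0)-\kappa T\big)^+. \tag{3}$$

*Proof.* Take $\alpha$ from Lemma 5, then $\eta$ small enough for (1) and Lemma 4, then $S$ from Lemma 3. For large $n$, the error $K/n$ in Lemma 5 is within the tolerance of Lemma 3. Finally choose $\delta\le\frac12\min_jc_j$ and $1/D$ small enough for all three lemmas. Constants may now depend on $n$.

Calibration raises $G$ by at most $KD$. Afterwards, apply Lemma 3 along any arithmetic progression of times with step $SD$. At each step $G$ falls by $D$, until a balanced state is reached. Then $G=0$ and cannot fall, so all later terms of the progression are balanced. This gives (3).

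No tokens outside $\mathcal T^\star$ are issued after calibration. Each station holds at most $KD$ tokens, and serves at least $c_jD/2$ in any $D$ slots during which a given token waits there. So the old tokens leave within $KD$ slots. Hence there is $t_1\le t_0+K(D+G(t_0))$ such that, from $t_1$ to the end of the frame, all states are balanced and all tokens belong to $\mathcal T^\star$.

Always $N\le U+G+KD$. For $t\le t_1$, (2) follows because the inputs are bounded.

For $t>t_1$, let $s$ be the last time in $[t_1,t]$ at which all $b_f$ vanish, or $s=t_1$ if there is none. Let $V$ be $U$ plus the total price of the links that packets in flight have yet to cross. Then $|V-U|\le KD$, and injection into $\mathcal T^\star$ leaves $V$ unchanged. So $V(t)-V(s)$ equals $Y(s,t)$ plus the price of the unused capacity. Lemma 4, applied on $[s+1,t]$, gives

$$U(t)\le U(s)+Y(s,t)+KD.$$

Either $U(s)=0$, or $s=t_1$ and $U(s)\le U(t_0)+Y(t_0,s)+K(t_1-t_0)$. Since $G(t)=0$, (2) follows. ∎

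Taking $t_0=0$ and using Lemma 2 proves our first result.

**Theorem 1 (Sample-path optimality).** *Let $\lambda^\star$ be pooled. For every sufficiently large $n$ there are $\delta,K>0$ such that the following holds for all $D\ge K$ and all $T\le\infty$. On every input that is $\delta$-regular up to time $T$, TOC satisfies*

$$N(t)\le Z(t)+KD\le N^\pi(t)+KD$$

*for all $t\le T$ and all full-control policies $\pi$.*

The input here may be adversarial, and its rates may drift near $\lambda^\star$, even into overload. Random inputs are occasionally irregular, and the frames let TOC recover from this. The proof of the next theorem is in Appendix E.

**Theorem 2 (Logarithmic optimality gap).** *Let $\lambda^\star$ be a pooled boundary point. For every sufficiently large $n$ there are $\epsilon_0,K>0$ with the following property. Let $(A(t),C(t))$ be i.i.d. over slots with mean $((1-\epsilon)\lambda^\star,c)$, where $0<\epsilon\le\epsilon_0$. If $T\ge\epsilon^{-3}$ is finite and $K\log T\le D\le\sqrt T$, then for every $t\ge0$,*

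$$\mathbb P\big(N(t)>Z(t)+KD\big)\le T^{-3},\qquad \mathbb E N(t)\le\mathbb EZ(t)+KD .$$

*In particular, with $T=\lceil\epsilon^{-3}\rceil$ and $D=\lceil K\log T\rceil$,*

$$\mathbb EN(t)\le\mathbb EN^\pi(t)+O\big(\log(1/\epsilon)\big),$$

*uniformly over $t$ and over all full-control policies $\pi$.*

Let $\sigma^2=\operatorname{Var}(v\cdot A(t)-p\cdot C(t))$. By Kingman's formula [18], the steady-state mean of $Z$ is $\sigma^2/(2\epsilon\,p\cdot c)+O(1)$. So the average cost of TOC and the full-control optimum both equal

$$\frac{\sigma^2}{2\epsilon\,p\cdot c}+O\big(\log(1/\epsilon)\big).$$

In the terms of [1], TOC meets every achievable average queue bound up to this logarithmic term.

## 4 The Logarithm Is Necessary

Consider three links. Links $a$ and $b$ have constant capacity $1$. Link $e$ has capacity $0$ or $2$ with equal probability. Flow 1 has the tunnels $(a)$ and $(b)$, and flow 2 has the tunnel $(e,a,b)$. Arrivals are Bernoulli with means $(1-\epsilon)(\frac12,\frac34)$, all inputs are independent, and $h=(1,1)$. The prices $p_a=p_b=\frac12$, $p_e=0$ are unique up to scale, so Theorem 2 applies.

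**Theorem 3.** *In this network, for small $\epsilon$, every causal policy that controls only the sources has average cost at least $\kappa\log(1/\epsilon)$ above that of a causal full-control policy. This holds even if the overlay is centralized, knows the model and observes every queue.*

*Proof.* **Reduction to flow 1.** Count each transmission on $a$ or $b$ as half a unit of work. Let $V(t)$ be the unfinished work in the system. Then

$$N=V+\tfrac12N_1+\tfrac12(\text{number of flow-2 packets at }b).$$

Let $\Theta(t)$ be half the cumulative arrivals of flow 1, plus the cumulative output of $e$ when it is fed and served without delay. Under any policy, the work done by time $t$ is at most $J(t)$, where $J(0)=0$ and $J(t)=\min\{J(t-1)+1,\Theta(t-1)\}$. Let $V^0$ be the corresponding unfinished work. Every policy has $N\ge V^0+N_1/2$.

A full controller can send flow-1 packets alternately to $a$ and $b$, and treat each consecutive pair as one job. Each flow-2 packet that has crossed $e$ is also a job. Link $a$ starts one available job per slot, pairs first, and $b$ finishes it in the next slot. Then $\lfloor J(t)\rfloor$ jobs have started by time $t$, and $N_1\le2$. Hence $N\le V^0+3$.

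It therefore suffices to show that an overlay policy of finite average cost has average $\mathbb EN_1$ at least $m/100$ over every long horizon $t$, where $m=\lfloor\frac14\log_2(1/\epsilon)\rfloor$.

**Flow 1 must wait.** Finite average cost and bounded increments imply $\mathbb EN(t)=o(t)$. So in expectation $a$ and $b$ make $2(1-\epsilon)t-o(t)$ transmissions. Thus $a$ idles in at most $2\epsilon t+o(t)$ slots, and carries at least $(\frac14-2\epsilon)t-o(t)$ packets of flow 1.

Let $Q_a$ be the queue at $a$, and suppose $Q_a+N_1<m$ at some time. With conditional probability at least $4^{-m}$, the next $m$ slots bring no capacity at $e$ and no flow-1 arrival. Link $a$ then idles in one of them. So the expected fraction of such times is at most $2\epsilon m4^m+o(1)$, which is below $1/50$ for small $\epsilon$.

Suppose the average of $\mathbb EN_1$ is below $m/100$. Then $N_1\ge m/2$ for an expected fraction at most $1/50$ of the time. Hence $Q_a<m/2$ for a fraction at most $1/25$. At most one flow-1 packet arrives per slot. So in expectation at least $t/5$ such packets arrive just after a time with $Q_a\ge m/2$, and cross $a$ by time $t$. By FIFO, each stays in the system for at least $m/2$ slots. The average of $\mathbb EN_1$ is then at least $m/10$, a contradiction. ∎

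## 5 Complexity of the TOC and Possible Extensions

*Complexity.* A source stores a few counters and $O(D)$ token labels per tunnel. With the parameters of Theorem 2, calibration takes $O(\log(1/\epsilon))$ slots. There are no probes or dummy packets.

*Parameters.* The sources need an $n$ and a ratio $D/\log T$ that are large enough for the network, and a lower bound on $\epsilon$ in order to choose $T$. These thresholds and the constant $K$ come from compactness arguments. We do not bound them in terms of network size.

*Other underlays.* Fixed capacity shares as in [1] fit the model if each share is treated as a link. The randomized underlay routing also allowed in [1] is not covered. Neither are boundary points that are not pooled, such as two critically loaded links in series with independent random capacities.

## 6 Conclusions

On a fixed-path FIFO underlay with resource pooling, an overlay that only counts its own packets comes within $O(\log(1/\epsilon))$ of full control in heavy traffic. This order is the best possible in general. The FIFO delays themselves act as link prices, and the token pools move the backlog to the flows where it costs least.

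## Appendix A: The Fluid Model

### A.1 Fluid limits

A subscript $j$ denotes a sum over the classes at station $j$. Put $W_j=Q_j/c_j$ and $\sigma_j(t)=t+W_j(t)$. A *fluid solution* with windows $\omega\in[0,4R]^{\mathcal T}$ consists of Lipschitz functions $Q_k\ge0$ on $[0,\infty)$ with $O_\tau=\sum_iQ_{(\tau,i)}\le4R$, and departure rates $d_k\in[0,K]$. They satisfy, with rate equations holding almost everywhere,

$$\dot Q_k=a_k-d_k,\qquad a_{(\tau,0)}=z_\tau:=(\omega_\tau-O_\tau)^+,\qquad a_{(\tau,i)}=d_{(\tau,i-1)}, \tag{4}$$

$$d_j=c_j\text{ when }Q_j>0,\qquad d_\ell\le c_\ell\text{ for every link}, \tag{5}$$

$$Q_k(t)=\int_t^{\sigma_j(t)}d_k\qquad\text{for every class $k$ at station }j. \tag{6}$$

**Lemma 7.** Consider runs of the token rule with fixed windows and $\delta$-regular inputs, where $D\to\infty$, $\delta\to0$ and $w/D\to\omega$. Suppose each starts with no match pending. After dividing time and counts by $D$, a subsequence converges uniformly on compact sets to a fluid solution.

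*Proof.* The departures from a pool in a slot are at most its new tokens plus its new packets. So all counts have bounded increments, and the Arzelà–Ascoli theorem gives a Lipschitz limit. Equation (4) is the token rule, and (5) follows from regularity.

By (5), station $j$ is nonempty on $[t,\sigma_j(t))$ and serves exactly $Q_j(t)$ there. By FIFO, the tokens served in the corresponding slots differ from those present at the start by $o(D)$ tokens. This gives (6). ∎

To apply the lemma to a finite run, we continue the run with the same windows and an evenly spaced input.

Since $W$ is bounded, (6) gives a constant $t_*\ge1$ such that all fluid present at time $t$ has left by $t+t_*$. Hence $O_\tau(t)\le\int_{t-t_*}^tz_\tau$. Also $\dot z_\tau\ge-z_\tau$, so this integral is at most $t_*e^{t_*}z_\tau(t)$. As $\omega_\tau\le z_\tau+O_\tau$, we obtain

$$z_\tau\ge\kappa\,\omega_\tau\quad\text{and}\quad z_\tau+O_\tau=\omega_\tau\qquad\text{for }t\ge t_*. \tag{7}$$

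Tunnels with $\omega_\tau=0$ are then empty, and we omit them from all sums. The constants below are uniform in $\omega$ and in the solution.

### A.2 Entropy

Let $\phi(a,b)=a\log(a/b)-a+b$. It lies between $(a-b)^2/(2\max\{a,b\})$ and $(a-b)^2/b$. For positive reference rates $x_\tau$, define

$$H=\sum_\tau\phi(z_\tau,x_\tau)+\sum_kH_k,\qquad H_k(t)=\int_t^{\sigma_j(t)}d_k\log\frac{d_k}{x_\tau},$$

where class $k$ belongs to tunnel $\tau$ and station $j$. The second sum is Bramson's entropy [14].

**Lemma 8.** The function $H$ is nonincreasing on $[t_*,\infty)$, and $\int_{t_*}^\infty(|\dot z|^2+|\dot W|^2)\le K$.

*Proof.* Almost everywhere, $\dot\sigma_j=a_j/c_j$ where $Q_j>0$, and $\dot\sigma_j=1$ where $Q_j=0$. So $\sigma_j$ is nondecreasing and Lipschitz, and may be used to change variables. From (6) we get $d_k(\sigma_j)\dot\sigma_j=a_k$. Hence, with $0\log0=0$,

$$\dot H_k=a_k\log\frac{a_k}{x_\tau}-d_k\log\frac{d_k}{x_\tau}-a_k\log\dot\sigma_j .$$

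In both cases for $\dot\sigma_j$, we have $a_j\log\dot\sigma_j=c_j\phi(\dot\sigma_j,1)+\dot Q_j$.

Let $y_\tau$ be the delivery rate of tunnel $\tau$. By (7), $\dot z_\tau=y_\tau-z_\tau$, and $\sum_j\dot Q_j=\sum_\tau(z_\tau-y_\tau)$. The first two terms of $\dot H_k$ telescope along each tunnel. Adding $\frac{d}{dt}\phi(z_\tau,x_\tau)=(y_\tau-z_\tau)\log(z_\tau/x_\tau)$ gives

$$\dot H=-\sum_\tau\phi(y_\tau,z_\tau)-\sum_jc_j\phi(\dot\sigma_j,1)\le-\kappa\big(|\dot z|^2+|\dot W|^2\big).$$

With all $x_\tau=1$ we have $|H|\le K$, which gives the integral bound. ∎

### A.3 A variational inequality

For $t\ge2t_*$, put $\zeta(t)=\int_{t-t_*}^{t+2t_*}(|\dot z|+|\dot W|)$. By Lemma 8 and the Cauchy–Schwarz inequality,

$$\zeta\le K,\qquad\int_{2t_*}^S\zeta\le K\sqrt S. \tag{8}$$

**Lemma 9.** For $t\ge2t_*$ and every class $k$ of tunnel $\tau$,

$$\int_t^{t+t_*}|d_k(s)-z_\tau(t)|\,ds\le K\zeta(t). \tag{9}$$

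Suppose also that $\omega_\tau=(1+h_\tau)u_\tau$, with $u_\tau\ge\alpha$ on $\mathcal T^\star$. Then at time $t$, for every split $x\in X$,

$$\sum_\tau h_\tau(z_\tau-x_\tau)\ge\sum_\tau(1+h_\tau)\frac{(x_\tau-z_\tau)(u_\tau-z_\tau)}{z_\tau}-\frac{K\zeta}{\alpha}. \tag{10}$$

*Proof.* Write $\bar z=z_\tau(t)$. On $[t-t_*,t+t_*]$, the issue rate is within $K\zeta(t)$ of $\bar z$ in $L^1$. Passing through a station changes this error as follows:

$$\int_{\sigma_j(s_1)}^{\sigma_j(s_2)}|d_k-\bar z|=\int_{s_1}^{s_2}|a_k-\bar z\dot\sigma_j|\le\int_{s_1}^{s_2}|a_k-\bar z|+\bar z\int_{s_1}^{s_2}|\dot W_j| .$$

Iterate along the tunnel. We may take $t_*$ to bound the total shift. So each interval obtained contains $[t,t+t_*]$ and lies in $[t-t_*,t+2t_*]$. This proves (9).

By (6) and (9), $Q_k=z_\tau W_j+O(\zeta)$. Thus $O_\tau=z_\tau\rho_\tau+O(\zeta)$, where $\rho_\tau$ is the sum of $W_j$ over the pool and links of $\tau$. A split has $x(j)\le c_j$ at every station. Using (7),

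$$\sum_\tau x_\tau\frac{O_\tau}{z_\tau}\le\sum_jx(j)W_j+\frac{K\zeta}\alpha\le\sum_\tau O_\tau+\frac{K\zeta}\alpha .$$

That is, $\sum_\tau(x_\tau-z_\tau)O_\tau/z_\tau\le K\zeta/\alpha$. Substituting $O_\tau/z_\tau=h_\tau+(1+h_\tau)(u_\tau-z_\tau)/z_\tau$ gives (10). ∎

## Appendix B: Proof of Lemma 3

Constants here and in Appendix C may depend on $\alpha$.

**Step 1: equalized delays are prices.** Suppose $q\ge0$ and $v'$ satisfy $q(\tau)=v'_\tau$ on $\mathcal T^\star$, and $q$ is supported on the links saturated by some split $x$. Then $q\cdot c=\sum_\tau x_\tau q(\tau)=v'\cdot\lambda^\star$. Since $p(\tau)>v_\tau$ outside $\mathcal T^\star$, we have $(p+\theta q,v+\theta v')\in\mathcal P$ for small $\theta>0$. So $q$ vanishes outside $E^\star$, and pooling gives a scalar $s\ge0$ with

$$v'=sv,\qquad q\cdot C=s\,p\cdot C\quad\text{for all }C\in\mathcal C. \tag{11}$$

If $v'=0$, then $q=0$ and we take $s=0$. In all cases $q\in sP$. In particular, every $q\in P$ has $q\cdot C=p\cdot C$ on $\mathcal C$.

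**Step 2: small entropy implies balance.** Take a fluid solution with $\omega_\tau=(1+h_\tau)x_\tau$, where $x\in X_\alpha$, and use $x$ as the reference in $H$. Jensen's inequality gives, for $t\ge t_*$,

$$H\ge\sum_\tau\phi(z_\tau,x_\tau)+\sum_k\phi(Q_k,x_\tau W_j)+\sum_j(c_j-x(j))W_j,$$

where $\phi(0,0)=0$. All terms are nonnegative.

Consider any limit of pairs $(x,Q)$ along which $H\to0$. It has $z=x$ and $Q_k=x_\tau W_j$, and $W$ is supported on saturated stations. By (7), $O_\tau=h_\tau x_\tau$, so $\rho_\tau=h_\tau$ on $\mathcal T^\star$. Apply Step 1 with $q=(W_\ell)_{\ell\in E}$ and $v'_f=h_f-W_f$. It gives $q\in sP$ and $W_f=h_f-sv_f$. Since $W_f\ge0$, we have $s\le1$. So the limit is exactly balanced.

By compactness, there is $\gamma>0$ such that $H\le\gamma$ implies $(\eta/2)$-balance, with $Q$ in place of $Q/D$.

**Step 3: large entropy drains $G$.** Suppose $H(S)>\gamma$. By Lemma 8, $H>\gamma$ on $[2t_*,S]$. Since $d\log(d/x_\tau)\le K|d-x_\tau|$, (9) gives $H\le K(|z-x|+\zeta)$. Hence $|z-x|^2\ge\kappa\gamma^2-K\zeta$. Now (10) with $u=x$ gives

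$$\sum_\tau h_\tau(z_\tau-x_\tau)\ge\kappa\gamma^2-K\zeta .$$

Let $M_f=\int_0^Sd_f$ be the amount injected by source $f$. The pools are bounded, so by (8),

$$\sum_fh_f(M_f-\lambda_f^\star S)\ge\kappa\gamma^2S-K\sqrt S .$$

All but a bounded amount of the injected fluid has been delivered, and $p(\tau)\ge v_\tau$. Therefore $\sum_fv_fM_f\le S\,p\cdot c+K=S\,v\cdot\lambda^\star+K$. Subtracting, and taking $S$ large,

$$\sum_f(h_f-v_f)(\lambda_f^\star S-M_f)\le-2. \tag{12}$$

**Step 4: back to packets.** Suppose no $\delta$ works for this $S$. Take counterexamples with $\delta\to0$, and pass to a subsequence along which $x$ converges in $X_\alpha$ and Lemma 7 applies. If the limit has $H(S)\le\gamma$, the final states are eventually $\eta$-balanced. Otherwise (12) holds, and its left side is the limit of $(G(t+SD)-G(t))/D$. Either case is a contradiction. ∎

## Appendix C: Proof of Lemma 4

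The induction below adapts the proof of the oscillation inequality for reflection problems [19], [20].

By (1), at each time there is $q(t)\in P$ with $|Q_{(\tau,i)}/D-x_\tau q_{\ell(\tau,i)}(t)|\le K\eta$ for $i\ge1$. Fix $s\le t$ in the interval. Let $\Delta=q(t)-q(s)$. Let $I$ be the vector of unused capacities of $E^\star$ in slots $s+1,\dots,t$, divided by $D$.

Let $r$ be a difference of two points of $P$. Then $r(\tau)=0$ on $\mathcal T^\star$, and $r\cdot C=0$ on $\mathcal C$ by (11). Consider the sum, over packets in flight, of $r$ along their remaining links. Injection does not change this sum. A slot's transmissions change it by the inner product of $r$ with the unused capacity. Therefore

$$r\cdot I=\Gamma(r,\Delta)+O(\eta|r|),\qquad \Gamma(r,q):=\sum_\tau x_\tau\sum_{i\le i'}q_{\ell(\tau,i)}\,r_{\ell(\tau,i')} . \tag{13}$$

Since $r(\tau)=0$ and $x$ saturates $E^\star$, we have $\Gamma(r,r)=\frac12\sum_\ell c_\ell r_\ell^2$. Taking $r=\Delta$ gives

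$$\Delta\cdot I\ge\kappa|\Delta|^2-K\eta|\Delta|,\qquad\text{so}\qquad|\Delta|\le K(|I|+\eta). \tag{14}$$

We claim that there are constants $K_m$, independent of small $\eta$, with the following property: on any subinterval where $I$ is supported on a set $J$ of at most $m$ links, $|I|\le K_m\eta$. This is trivial for $m=0$. Assume it for $m-1$.

First, there is a constant $\beta$ such that a link $\ell\in J$ never idles again in the subinterval once $q_\ell\ge\beta\eta$. Indeed, until its next idle slot, only $J\setminus\{\ell\}$ idles. By the induction hypothesis and (14), $q$ moves by at most $K(K_{m-1}+1)\eta$ in that time. For large $\beta$, link $\ell$ thus still holds at least $\eta D\ge R$ packets, and cannot idle. From such a time onward, $I$ grows by at most $K_{m-1}\eta$.

It remains to reach such a time while $|I|=O(\eta)$. There are two cases.

- *No point of $P$ vanishes on $J$.* By compactness, $\max_{\ell\in J}q_\ell\ge\kappa$ on $P$. For small $\eta$, the initial time qualifies.
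- *Some $q^J\in P$ vanishes on $J$.* Take $r=p-q^J$ in (13). Since $p$ is positive on $J$, we get $|I|\le K(|\Delta|+\eta)$. Once $|I|$ exceeds a large multiple of $\eta$, (14) gives $\Delta\cdot I\ge\kappa|I|^2$. Then $q_\ell(t)\ge\Delta_\ell\ge\kappa|I|\ge\beta\eta$ for some $\ell\in J$. As $|I|$ grows by at most $\eta$ per slot, it is still $O(\eta)$ when this first happens.

This proves the claim. Take $J=E^\star$ and $\eta$ small. ∎

## Appendix D: Proof of Lemma 5

Define the convex function

$$\Psi(u)=\sum_\tau(1+h_\tau)\big(u_\tau-x_\tau^\circ\log u_\tau\big),\qquad u\ge0,$$

with the logarithm omitted outside $\mathcal T^\star$. Each term is bounded below. So there is $\alpha>0$ such that $\Psi(u)\le\Psi(u^0)+1$ implies $u_\tau\ge2\alpha$ on $\mathcal T^\star$.

Fix $n$, and take any sequence of calibrations with $\delta\to0$ and $D\to\infty$. By Lemma 7, along a subsequence each round converges to a fluid solution observed for time $n^3$. Write $u^i$ and $\hat x$ for the limiting values. The constants below do not depend on $n$.

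Consider a round with $u=u^i\ge2\alpha$ on $\mathcal T^\star$. For scalars $x\ge0$ and $u,z>0$,

$$(x-z)(u-z)/z\ge x\log(u/z)+z-u.$$

So (10) with $x=x^\circ$ gives $\Psi(z(t))-\Psi(u^i)\le\sum_\tau h_\tau(z_\tau(t)-x_\tau^\circ)+K\zeta(t)$.

Average this over $[2t_*,n^3]$, using convexity and (8). The average $\bar u$ of $z$ over this interval satisfies $|u^{i+1}-\bar u|\le Kn^{-3}$ and $u^{i+1}\ge(1-2t_*n^{-3})\bar u$. Hence

$$\Psi(u^{i+1})-\Psi(u^i)\le\sum_fh_f\big(u^{i+1}(f)-\lambda_f^\star\big)+Kn^{-3/2}. \tag{15}$$

The old packets were set aside, so the tokens issued by a source exceed its new arrivals by at most the size of its pool. Thus for every $m\le n$,

$$\sum_{i=1}^m\big(u^i(f)-\lambda_f^\star\big)\le Kn^{-3}. \tag{16}$$

For large $n$, induction with (15) and (16) gives $\Psi(u^m)\le\Psi(u^0)+Kn^{-1/2}\le\Psi(u^0)+1$ for all $m\le n$. So (15) holds in every round, and $\hat x_\tau\ge2\alpha$ on $\mathcal T^\star$.

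Since $\Psi$ is bounded below, summing (15) gives $\sum_fh_f(\lambda_f^\star-\hat x(f))\le K/n$. With (16), this yields $|\hat x(f)-\lambda_f^\star|\le K/n$. All but a bounded amount of the issued fluid has been delivered, so $\hat x(\ell)\le c_\ell+K/n$.

Hoffman's bound [21] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints. So $|\hat x-x|\le K/n$ for some $x\in X$. For large $n$, this $x$ lies in $X_\alpha$.

This holds for every subsequential limit. Hence, for small $\delta$ and $D\ge1/\delta$, the actual $\hat x$ is within $(K+1)/n$ of $X_\alpha$. For large $n$ we have $(K+1)/n<n^{-1/2}<\alpha-(K+1)/n$. The threshold therefore removes exactly the tunnels outside $\mathcal T^\star$. ∎

## Appendix E: Proof of Theorem 2

Take $\delta$ from Lemma 6, and put $\mu=\epsilon\,p\cdot c$. Frame $m$ follows time $mT$. Write $U_m=U(mT)$ and $G_m=G(mT)$.

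Call frame $m$ *good* if its input is $\delta$-regular and

$$|Y(s,t)+\mu(t-s)|\le\mu T/8\qquad\text{for } mT\le s\le t\le(m+1)T.$$

These events are independent across frames. For small $\epsilon_0$, Hoeffding's inequality bounds the probability of a bad frame by

$$KT^2\big(e^{-\kappa D}+e^{-\kappa\mu^2T}\big)\le T^{-5},$$

because $D\ge K\log T$ and $\mu^2T\ge\kappa T^{1/3}$. Also $\mu T\ge\kappa T^{2/3}$ and $D\le\sqrt T$. So we may assume that (3) applies, and that the term $KD$ in (2) is at most $\mu T/8$.

Suppose frame $m$ is good and $G_m=0$. Since $U\le N$, (2) and (3) give

$$G_{m+1}=0,\qquad U_{m+1}\le\max\{\mu T/4,\ U_m-3\mu T/4\}. \tag{17}$$

In any frame, $U$ and $G$ grow by at most $KT$. With $\kappa$ as in (3), define

$$\Phi_m=\Big\lceil\Big(\frac{4U_m}{\mu T}-1\Big)^{+}\Big\rceil+L\Big\lceil\frac{G_m}{\kappa T}\Big\rceil .$$

Here the integer $L=O(1/\epsilon)$ exceeds the largest possible one-frame increase of the first term.

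In a good frame, $\Phi_{m+1}\le(\Phi_m-1)^+$. This follows from (17) if $G_m=0$, and from (3) otherwise. So for an integer $L'=O(1/\epsilon)$,

$$\Phi_{m+1}\le(\Phi_m-1)^++L'\,\mathbf 1\{\text{frame $m$ is bad}\},\qquad\Phi_0=0.$$

Thus $\Phi_m$ is stochastically dominated by the stationary queue that obeys this recursion with equality. If $\theta\le T^{-5}$ is the probability of a bad frame, that queue has mean

$$L'\theta+\frac{L'(L'-1)\theta}{2(1-L'\theta)}\le T^{-4}.$$

Let $t$ lie in frame $m$. Let $\mathcal A$ be the event that $\Phi_{m-1}=0$ and frames $m-1$ and $m$ are good. For $m=0$, set $\Phi_{-1}=0$ and require only frame $0$ to be good. Then $\mathbb P(\mathcal A^c)\le3T^{-4}\le T^{-3}$.

On $\mathcal A$ with $m\ge1$, we have $G_{m-1}=0$ and $U_{m-1}+Y((m-1)T,mT)<0$. So (2) and (3) give $G_m=0$ and $U_m\le Z(mT)+KD$. Both are trivial for $m=0$. Apply (2) to frame $m$, and use $Z(t)\ge Z(s)+Y(s,t)$. This gives $N(t)\le Z(t)+KD$ on $\mathcal A$.

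Finally, $N(t)\le KT(1+\Phi_{m-1})$ always. Hence $\mathbb E[N(t)\mathbf 1_{\mathcal A^c}]\le KT^{-3}$, and the bound on the mean follows. Lemma 2 gives the comparison with $\pi$. ∎

## References

[1] R. Singh and E. Modiano, "Optimal routing for delay-sensitive traffic in overlay networks," arXiv:1703.07419, 2017.

[2] N. M. Jones, G. S. Paschos, B. Shrader and E. Modiano, "An overlay architecture for throughput optimal multipath routing," *ACM MobiHoc*, 2014.

[3] G. S. Paschos and E. Modiano, "Throughput optimal routing in overlay networks," arXiv:1409.1739, 2014.

[4] A. Rai, R. Singh and E. Modiano, "A distributed algorithm for throughput optimal routing in overlay networks," arXiv:1612.05537, 2016.

[5] Q. Liang and E. Modiano, "Optimal network control in partially-controllable networks," arXiv:1901.01517, 2019.

[6] F. P. Kelly and C. N. Laws, "Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling," *Queueing Systems*, 1993.

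[7] J. M. Harrison and M. J. López, "Heavy traffic resource pooling in parallel-server systems," *Queueing Systems*, 1999.

[8] S. L. Bell and R. J. Williams, "Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy," *Ann. Appl. Probab.*, 2001.

[9] B. Ata and S. Kumar, "Heavy traffic analysis of open processing networks with complete resource pooling: asymptotic optimality of discrete review policies," *Ann. Appl. Probab.*, 2005.

[10] J. G. Dai and W. Lin, "Asymptotic optimality of maximum pressure policies in stochastic processing networks," *Ann. Appl. Probab.*, 2008.

[11] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, 2009.

[12] L. Massoulié and J. Roberts, "Bandwidth sharing: objectives and algorithms," *IEEE/ACM Trans. Networking*, 2002.

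[13] N. S. Walton, "Proportional fairness and its relationship with multi-class queueing networks," *Ann. Appl. Probab.*, 2009.

[14] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Systems*, 1996.

[15] M. Bramson, B. D'Auria and N. Walton, "Proportional switching in FIFO networks," arXiv:1412.4390, 2014.

[16] N. Cardwell, Y. Cheng, C. S. Gunn, S. Hassas Yeganeh and V. Jacobson, "BBR: congestion-based congestion control," *ACM Queue*, 2016.

[17] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, 1984.

[18] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

[19] A. Bernard and A. El Kharroubi, "Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$," *Stochastics and Stochastics Reports*, 1991.

[20] R. J. Williams, "An invariance principle for semimartingale reflecting Brownian motions in an orthant," *Queueing Systems*, 1998.

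[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.
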